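# Localization of the Instantaneous Normal Modes in the hard-sphere limit of a mean-field liquid

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We study the random Hessian with independent bonds introduced by Cavagna, Giardina and Parisi for a low density liquid with potential $r^{-m}$, letting first the number of particles and then $m$ tend to infinity. Up to a spectral weight that vanishes in this limit, we prove that the spectrum is pure point above the stiffness at which the bonds percolate, and absolutely continuous below it. Each part has limiting weight $1/2$. The average inverse participation ratio tends to $0$ in the extended phase and to $1/2$ throughout the localized phase, although the localized modes involve arbitrarily large clusters.*

The short-time dynamics of a liquid is often described through the eigenvectors of the Hessian of its potential energy, the Instantaneous Normal Modes [1]. Collective motion requires extended modes, so it matters which part of the spectrum they occupy. Cavagna, Giardina and Parisi [2] computed the low density spectrum for the potential $r^{-m}$ by treating the spring constants as independent. They studied localization numerically, at $m=12$, and found an extended band between two localized tails. The inverse participation ratio (IPR) tended to $1$ at low frequency and to $1/2$ at high frequency, the second value being attributed to tightly bound pairs.

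In this letter we ask what becomes of this picture when the spheres become hard. Large $m$ means strong disorder, where a link with percolation is expected. Read [3] took the strong disorder limit in a finite network, related its Laplacian to the minimal spanning tree, and found localized modes on both sides of the percolation threshold. Amir et al. [4] argued that in finite dimension percolation sets the mobility edge, with a vanishing fraction of extended modes. We show that in the model of [2], with the thermodynamic limit taken first, this fraction tends to $1/2$.

The limiting spectrum of such matrices was constructed by Campbell and O'Rourke [5]. The theory of localization on trees goes back to [6], and delocalization through resonances, which is our mechanism, is due to Aizenman and Warzel [7]. The closest rigorous result is the mobility edge of Lévy matrices [8]. Those matrices have no translational sum rule, and at strong disorder their edge lies where the number of bonds per site exceeding the energy diverges. For unweighted random trees, absolutely continuous spectrum exists at large degree [9]. Just above the percolation threshold of a regular tree, the adjacency operator has none [10], although its averaged spectral measure has an absolutely continuous part [11]. In our case the sum rule brings the two thresholds together.

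Let us define the model. Put $c=1/(m+2)$, so that a pair at distance $r$ has stiffness $J=r^{-1/c}$ in units of $m(m+1)$. The pair correlation $e^{-\beta r^{-m}}$ gives the bond intensity
$$q(J)=\rho c\,J^{-1-c}e^{-\beta J^b},\qquad T(J)=\int_J^\infty q. \tag{1}$$
Here $\rho>0$ and $\beta\ge0$ are fixed and $b=1-2c$. The simplification $b=1$ of [2] is also allowed. The bonds $J_{kl}=J_{lk}$ are independent, with density $q/N$ on $\{T<N\}$, and the Hessian is $A_{kl}=-J_{kl}+\delta_{kl}\sum_iJ_{ki}$, with $J_{kk}=0$.

We label an eigenvalue by $t=T(\lambda)$, the mean number of bonds per particle stiffer than $\lambda$. These bonds percolate for $t>1$. We rescale all stiffnesses so that $T(1)=1$. We write $a,a'$ for the sizes of two independent Poisson($t$) branching processes, and $\theta(t)=\mathbb P(a=\infty)$.

As $N\to\infty$ the network converges locally to a tree in which the bonds from each vertex to its children form a Poisson process of intensity $q$ [12]. The Laplacian $L$ of this tree is essentially self-adjoint [13]. The spectral measure of $A$ at a particle converges in distribution to that of $L$ at the root $o$ [5], which we call $\mu$. Let $D$, $D_{\rm pp}$, $D_{\rm ac}$ be the expectations of $\mu$, of its pure point part and of its absolutely continuous part.

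**Theorem 1.** *Fix $t_1>1$. There are $C,K,c_0>0$, depending only on $\rho,\beta,t_1$, such that for $c<c_0$:*

*(a) if $\ell\ge1$, then $(D-D_{\rm pp})[\ell,2\ell]\le Cc\,\ell^{-1/3}$;*

*(b) if $\ell\le c^K$ and $T(\ell)\le t_1$, then $(D-D_{\rm ac})[\ell,2\ell]\le c\,\ell^{1/15}$.*

*As $c\to0$ we have, weakly in the variable $t$,*
$$D_{\rm pp}\to\tfrac12\,1_{t<1}\,dt,\qquad D_{\rm ac}\to\tfrac12\big(1-\theta(t)^2\big)1_{t>1}\,dt. \tag{2}$$
*Both limits have mass $1/2$.*

The window between (a) and (b) has width $O(\log m/m)$ in $t$.

Let $\lambda_\alpha,\psi_\alpha$ be the eigenvalues and unit eigenvectors of $A$. The average IPR in an interval $I$ of values of $t$ is
$$Y_N(I)=\frac{\mathbb E\sum_{T(\lambda_\alpha)\in I}\sum_i\psi_\alpha(i)^4}{\mathbb E\,\#\{\alpha:T(\lambda_\alpha)\in I\}}.$$
Let $\chi_{a,a'}$ be the normalization of a vector with $a$ entries $1/a$, with $a'$ entries $-1/a'$, and with zeros elsewhere.

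**Theorem 2.** *Let $I$ be a compact interval of positive length. If $I\subset(1,\infty)$, then $Y_N(I)\to0$. If $I\subset(0,1)$, then $Y_N(I)\to1/2$, and*
$$\frac1N\,\mathbb E\sum_{T(\lambda_\alpha)\in I}\Phi(\psi_\alpha)\to\frac12\int_I\mathbb E\,\Phi(\chi_{a,a'})\,dt \tag{3}$$
*for every bounded uniformly continuous $\Phi$ on the unit sphere of $\ell^2$ that is even and invariant under relabelling. Convergence means that $\lim_{c\to0}\limsup_{N\to\infty}$ of the absolute error is zero.*

We begin with some general estimates. Throughout, $c$ is small and $C$ denotes constants depending only on $\rho,\beta,t_1$. The exponent $K$ is chosen last.

Put $k(J)=Jq(J)$. In the original units $T=\rho\int_0^rg$ and $k=c\rho rg(r)$, where $g(r)=\exp(-\beta r^{-b/c})$ is nondecreasing. Hence $k$ is decreasing, and
$$cT\le k\le c(T+B), \tag{4}$$
where $B=\rho\int_0^\infty(1-g)$ is bounded as $c\to0$. Also $k(xJ)/k(J)\to1$ as $c\to0$, locally uniformly in $x>0$ and $T(J)>0$, because $g\to1$ at the corresponding distances. Integrating (4) gives, for $J\le J_0$,
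$$T(J)\ge T(J_0)(J_0/J)^c,\qquad T(J)+B\le(T(J_0)+B)(J_0/J)^c. \tag{5}$$
Since $\int_0^1u^{-3/4-c}|1-uy|^{-1/2}du$ is bounded for $y\ge0$, it follows that
$$\sup_{w\in\mathbb C}\int_0^{J_0}\Big|\frac J{1+Jw}\Big|^{1/2}\Big(\frac{J_0}J\Big)^{1/4}q(J)\,dJ\le Cc\,(1+T(J_0))J_0^{1/2}. \tag{6}$$

Let $G(z)=(L-z)^{-1}$ and call $h(z)=1/G_{oo}(z)$ the field of the tree. The cavity equation reads
$$h=-z+\sum_j\sigma(J_j,h_j),\qquad\sigma(J,x)=\frac{Jx}{J+x}, \tag{7}$$
where the fields $h_j$ of the subtrees are independent copies of $h$. We often use Mecke's formula: in a sum over the bonds leaving a vertex, the chosen bond is integrated against $q$, and deleting it leaves two independent copies of the tree.

We need the following facts on rank one perturbations [14]. Let $\mu_J$ be the spectral measure of a vector $\mathbf d$ for $L'+J\mathbf d\mathbf d^T$. Then $\int_{\mathbb R}\mu_J\,dJ$ is Lebesgue measure. For $J\ne0$, $\mu_J$ is pure point on the set where $\sup_{\eta>0}\|(L'-\lambda-i\eta)^{-1}\mathbf d\|<\infty$. It is absolutely continuous on the set where $\langle\mathbf d,(L'-\lambda-i0)^{-1}\mathbf d\rangle$ is finite and not real.

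Apply this to $\mathbf d_j=\delta_o-\delta_j$ for each child $j$, using Mecke's formula and $L\delta_o=\sum_jJ_j\mathbf d_j$. For a Borel set $S\subset(0,\infty)$ we obtain two criteria.

* **(P)** If for almost every $\lambda\in S$ we have $\sup_\eta\|G(\lambda+i\eta)\delta_o\|<\infty$ almost surely, then $D=D_{\rm pp}$ on $S$.
* **(A)** If for almost every $\lambda\in S$ the field $h(\lambda+i0)$ is almost surely not real, then $D=D_{\rm ac}$ on $S$.

Small sets of energies carry little weight. Indeed $A=\sum_{k<l}J_{kl}(\delta_k-\delta_l)(\delta_k-\delta_l)^T$, so with $\mathbf d=\delta_1-\delta_2$ and any $J_0$,
$$\frac1N\mathbb E\,{\rm Tr}\,A1_S(A)=\frac{N-1}2\,\mathbb E\,J_{12}\langle\mathbf d,1_S(A)\mathbf d\rangle\le\tfrac12k(J_0)|S|+\int_0^{J_0}k.$$
This passes to the limit for open $S$, hence for Borel $S$. Taking $J_0=|S|$ gives
$$D(S)\le Cc\,(1+T(\ell))\,(|S|/\ell)^{1-c},\qquad S\subset[\ell,2\ell]. \tag{8}$$

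The limit of $D$ itself is the edge length law of the minimal spanning tree [12], as expected from [3]. We include the short argument. The function $F(z)=\mathbb Ez^a$ satisfies $F=ze^{t(F-1)}$, so $dz/z=(1/F-t)\,dF$. Integrating $F$ and $F^2$ against $dz/z$ gives, with $v=1-\theta$,
$$\mathbb E\frac1a=v-\frac{tv^2}2,\qquad\mathbb E\frac1{a+a'}=\frac{v^2}2-\frac{tv^3}3. \tag{9}$$

Fix $t=T(s)$, and let $\mathcal C$ be the cluster of the root formed by bonds above $s$. Since $\sigma(J,x)\le\min(J,x)$ for $x\ge0$, the field $h(-s)$ is at most $s|\mathcal C|$ plus the stiffness of the bonds leaving $\mathcal C$. That stiffness has mean $O(cs)$ per vertex. Conversely, keep only finitely many generations of $\mathcal C$ in (7). All their bonds have $J/s\to\infty$ in probability, by (4).

Thus $h(-s)/s\to a$ in distribution on $[1,\infty]$, and $\int\frac s{s+\lambda}D(d\lambda)\to\mathbb E(1/a)$. By (5) the integrand tends to $1_{T(\lambda)>t}$ away from $T(\lambda)=t$. Differentiating (9), with $v=e^{-t(1-v)}$, we find
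$$D\to\tfrac12(1-\theta(t)^2)\,dt. \tag{10}$$
Therefore (2) follows from (a) and (b), summed over octaves, since $t_1$ is arbitrary.

Let us now prove (a), using fractional moments [15]. Choose $J_0$ with $T(J_0)<1$ and call the bonds below $J_0$ weak. Let $\mathcal C$ be the cluster of the root formed by the other bonds, and set
$$X(\lambda)=\mathbb E\sum_{y\in\mathcal C}\sup_{\eta>0}|G_{oy}(\lambda+i\eta)|^{1/2}.$$
The function $G_{oy}$ is the Cauchy transform of a measure of total variation at most one. The weak-type maximal inequality [16] then gives $|\{\lambda:\sup_\eta|G_{oy}|>u\}|\le C/u$, whence
$$\int_\ell^{2\ell}X(\lambda)\,d\lambda\le\frac{C\ell^{1/2}}{1-T(J_0)}. \tag{11}$$

Let $\omega(y)$ be the product of $J/J_0$ over the weak bonds between $o$ and $y$. Let $X_n=\mathbb E\sum|G_{oy}|^{1/2}\omega(y)^{-1/4}$, summed over the $y$ lying behind exactly $n$ weak bonds. If $(x,x')$ is the first of these and $G'$ is the resolvent without it, then
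$$G_{oy}=G'_{ox}\,\frac J{1+J(G'_{xx}+G'_{x'x'})}\,G'_{x'y}.$$
Mecke's formula, (6) and induction give, uniformly in $\eta$,
$$X_n\le X\,(CcJ_0^{1/2}X)^n. \tag{12}$$

Take $J_0=e$, so that $1-T(J_0)\ge c/2$. By (11), the ratio in (12) is at most $1/2$ outside a fraction $C\ell^{-1/2}$ of the octave. There (P) applies, since $\|G\delta_o\|$ is monotone in $\eta$. The remaining energies are controlled by (8), and (a) is proved.

We turn to the extended phase, and assume $\lambda\in[\ell,2\ell]$ with $\ell$ as in (b). For almost every $\lambda$ the limit $h(\lambda)=h(\lambda+i0)$ exists almost surely, and by (6) it satisfies (7). The root has infinitely many children, and all imaginary parts in (7) have the same sign. So $h(\lambda)$ is either almost surely real or almost surely not real. By (A), we have to exclude the first case for most $\lambda$.

Suppose that $h(\lambda)$ is real, with law $\Pi$. With probability at least $e^{-t_1}$ the root has no bond above $\lambda$. Applying (6) to the other bonds gives
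$$\Pi[-3\lambda/2,-\lambda/2]\ge e^{-t_1}/2. \tag{13}$$
Introduce the transfer matrices
$$U(s)=\begin{pmatrix}1&s\\0&1\end{pmatrix},\qquad V(x)=\begin{pmatrix}1&0\\x&1\end{pmatrix}.$$
Acting projectively on $(1,x)^T$, the matrix $V(h)U(1/J)$ sends $x$ to $h+\sigma(J,x)$. Let $\mathfrak m_n$ be the image of $\prod_iq(J_i)dJ_i\,\Pi(dh_i)$ under
$$g=V(h_n)U(1/J_n)\cdots V(h_1)U(1/J_1),$$
and let $Z_n=\int\|g\|^{-1}d\mathfrak m_n$. The next lemma is a finite-length variant of the criteria of [7,8].

**Lemma 1.** *If $h(\lambda)$ is almost surely real, then $Z_n\le1$ for all $n$.*

*Proof.* We first show that $\mathfrak m_6$ dominates a positive continuous density on $SL_2(\mathbb R)$. Let $\nu_\lambda$ be the intensity of the terms $\sigma$ in (7). For $x<0$, the map $J\mapsto\sigma(J,x)$ covers $(-\infty,x)\cup(0,\infty)$. By (13), Lebesgue measure is therefore absolutely continuous with respect to $\nu_\lambda*\nu_\lambda$. Mecke's formula gives $\Pi*\nu_\lambda\ll\Pi$, so Lebesgue measure is absolutely continuous with respect to $\Pi$.

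Now take $n=3$, fix the bonds and put $g'=gU(-1/J_1)$. The entry $g'_{12}$ is a nonconstant affine function of $h_2$, while $h_1$ and $h_3$ shift $g'_{11}$ and $g'_{22}$ by $h_1g'_{12}$ and $h_3g'_{12}$. These entries are coordinates where $g'_{12}\ne0$. Thus $\mathfrak m_3$ dominates an almost everywhere positive $L^2$ density, and the convolution square of that density is positive and continuous.

It follows that, for every real unit vector $\mathbf v$, the image of $\mathfrak m_6$ under $g\mapsto g\mathbf v$ dominates a fixed multiple of area on the annulus $1/2<|\mathbf w|<1$. For any $g$, the part of this annulus where $|g\mathbf w|<1$ has area at least $1/(4\|g\|)$. To see this, take $|w_1|<1/(2\|g\|)$ and $1/2<w_2<3/4$ along the singular axes.

Suppose that some $Z_n$ exceeds $1$. Since $Z_{jn}\ge Z_n^j$, we obtain a new length $n$ with
$$\mathfrak m_n\{g:|g\mathbf v|<1\}>2 \tag{14}$$
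for all real unit $\mathbf v$. By lower semicontinuity and compactness, (14) survives a restriction to $J_i\in[1/R,R]$ and $|h_i|\le R$, and extends to complex $\mathbf v$ near the real ones. After this restriction $\|g\|\le R'$ for some $R'$.

For $x$ in the lower half-plane put $\kappa(x)=|{\rm Im}\,x|/(1+|x|^2)$, and let $\hat x$ be the unit vector along $(1,x)^T$. Then $\kappa(gx)=\kappa(x)/|g\hat x|^2$. If $\kappa(x)\le\tau_0$ with $\tau_0$ small, $\hat x$ is nearly real up to a phase, and (14) applies to it.

Put $\tau=\tau_0/(2R'^2)$ and consider the compact set $\mathcal S=\{\kappa\ge\tau\}$. For each $x\in\mathcal S$, the restricted measure of $\{g:\kappa(gx)>\tau\}$ exceeds $2$. This follows from (14) if $\kappa(x)\le\tau_0$, and otherwise every $g$ qualifies.

Work now at $z=\lambda+i\eta$ and let $u_\eta=\mathbb P(h(z)\in\mathcal S)$. By assumption $u_\eta\to0$. However, $u_\eta>0$ for small $\eta$. Indeed the support of the Poisson sum $h+z$ is a closed semigroup containing $0$, hence all $\sigma(J,-z)$. It therefore contains $-z$ (let $J\to\infty$) and $[0,\infty)$ (let $J\to0$). So the support of $h$ contains all points $-ij\eta$ with $j\ge1$, and one of them is interior to $\mathcal S$.

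Consider the vertices at depth $n$ joined to $o$ by bonds in $[1/R,R]$. Bound $u_\eta$ below by the probability that $h\in\mathcal S$ and exactly one of these vertices has its field in $\mathcal S$. Mecke's formula along the path to that vertex gives
$$u_\eta\ge u_\eta\Big(\inf_{x\in\mathcal S}\phi_\eta(x)-C_{n,R}\,u_\eta\Big).$$
Here $\phi_\eta(x)$ is the measure of the paths, with independent side fields $h_i(z)$, that send $x$ into $\mathcal S$. The last term is a union bound on the other vertices. Fatou's lemma along convergent sequences in $\mathcal S$ gives $\liminf_{\eta\to0}\inf_{\mathcal S}\phi_\eta\ge2$, a contradiction. ∎

To estimate $Z_n$ we compare with zero frequency. The field $h^0=\lim_{s\downarrow0}h(-s)$ is the conductance from the root to infinity, and satisfies (7) with $z=0$. Let $\nu$ be the intensity of the terms $\sigma(J,h^0)$. We claim that
$$\mathbb Eh^0\le C,\qquad\mathbb P(h^0\ge c^4)\ge c/4,\qquad\int\sigma^sd\nu\le C\quad(\tfrac18\le s\le1). \tag{15}$$
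For the first bound, $h^0$ is at most the stiffness leaving the cluster of bonds above $e$, whose mean is $\int_0^ek/(1-T(e))\le C$. The third bound follows from $\sigma\le\min(J,h^0)$, by splitting at $J=1$.

For the second, put $u=\mathbb E(1-e^{-h(-s)/c^2})>0$. For all $x\ge0$,
$$1-e^{-\sigma(1/e,x)/c^2}\ge(1-c/2)(1-e^{-x/c^2}).$$
This holds by concavity if $ex\le c/2$, and because $\sigma\ge c/(4e)$ otherwise. As $T(1/e)\ge1+c$, the Laplace transform of (7) gives $-\log(1-u)\ge(1+c/3)u$. Hence $u\ge c/3$, and we let $s\to0$. Since the root has infinitely many children, it also follows that $h^0>0$ almost surely.

The sum rule enters through the equality $h^0=\sum_j\sigma_j$. By Mecke's formula, for $\phi\ge0$,
$$\int\sigma\,\mathbb E\phi(h^0+\sigma)\,\nu(d\sigma)=\mathbb E\,h^0\phi(h^0). \tag{16}$$

**Lemma 2.** *For every $\ell>0$,*
$$\frac1\ell\int_\ell^{2\ell}\mathbb E\Big(\frac{|h(\lambda)-h^0|}{1+h^0}\Big)^{3/4}d\lambda\le c^{-C}\ell^{3/4}.$$

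*Proof.* With $r=J/(J+x)$, define
$$\mathsf R_s\phi(x)=\int r^s\,\mathbb E\phi(h^0+\sigma(J,x))\,q(J)\,dJ,\qquad f(x)=\int\frac\sigma{x+\sigma}\,\nu(d\sigma).$$
By (16), $\mathbb Ef(h^0+y)=\mathbb E[h^0/(h^0+y)]$. In particular $\mathbb Ef(h^0)=1$. Moreover $\mathsf R_1f=f$, because
$$\frac{rh}{h+\sigma(J,x)}=\frac{\sigma(J,h)}{x+\sigma(J,h)}.$$
For $J$ between $\frac12\min(x,1)$ and $\min(x,1)$, we have $r-r^2\ge1/(8+8x)$ and $\sigma\le1$. These $J$ have $q$-measure at least $c\log2$, and $\mathbb Ef(h^0+1)\ge c^C$ by (15). So $f-\mathsf R_2f\ge c^C/(1+x)$.

Let $w=\sum_y\prod(J/(J+h^0))^2$, where the product runs over the bonds from $o$ to $y$, each with the field behind it. Mecke's formula gives $\mathbb E\,w\phi(h^0)=\sum_n\mathbb E\,\mathsf R_2^n\phi(h^0)$. For $\phi=f-\mathsf R_2f$ the sum telescopes and is at most $1$. Thus $\mathbb E[w/(1+h^0)]\le c^{-C}$.

The derivative of $h(-s)$ is $\|G\delta_o\|^2/G_{oo}^2$. This is the same sum as $w$, computed with the larger fields at $-s$. Hence $h(-\ell)-h^0\le\ell w$.

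The Herglotz representation of $-h$ gives
$$\Lambda(z):=\frac{h^0-h(z)}z=1+\int_0^\infty\frac{\varrho(dx)}{x-z},\qquad\varrho\ge0.$$
So $|\Lambda(i\ell)|\le\sqrt2\,\Lambda(-\ell)\le\sqrt2\,w$. The function ${\rm Re}(-i\Lambda)^{3/4}$ is harmonic and at least $\cos(3\pi/8)|\Lambda|^{3/4}$. Its Poisson representation at $i\ell$ yields $\ell^{-1}\int_\ell^{2\ell}|\Lambda|^{3/4}\le Cw^{3/4}$. Jensen's inequality concludes the proof. ∎

By Lemma 2, outside a fraction $c^{-C}\ell^{1/12}$ of the octave we have
$$\mathbb E\Big(\frac{|h(\lambda)-h^0|}{1+h^0}\Big)^{3/4}\le\lambda^{2/3}. \tag{17}$$
By (8), the exceptional energies have weight at most $c\,\ell^{1/15}$ if $K$ is large. Part (b) then follows from (A), Lemma 1 and the next lemma.

**Lemma 3.** *Let $K$ be large. If $h(\lambda)$ is almost surely real and (17) holds, then $Z_n>1$ for $n=\lceil\lambda^{-3/5}\rceil$.*

The idea is that, by the sum rule, the total weight of the paths at zero frequency does not decay with their length. Attaching one resonant particle to a path costs a factor $\lambda$. It can be attached in about $n$ places, and tuning it gains a logarithm that is also of order $n$.

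*Proof.* We first estimate the cost of a resonance. Put $\delta=c^4/2$ and choose a constant $C_0$ with $\mathbb P(h^0\le C_0)\ge9/10$. By (17), $\Pi[-\delta/2,C_0+1]\ge4/5$.

Mark the children whose field $x$ lies in $[-3\lambda/2,-\lambda/2]$ and for which $\sigma(J,x)\in[-C_0-4,-\delta/2]$. They have $|x|\le J\le2|x|$ and $|dJ/d\sigma|=J^2/\sigma^2$. By (4) and (13), their intensity in $\sigma$ has density between $c\lambda/C$ and $c^{-C}\lambda$. In particular there is no marked child with probability at least $9/10$. Mecke's formula for exactly one marked child gives
$$\Pi(dy)\ge c^C\lambda\,dy\quad\text{on }[-3,-\delta]. \tag{18}$$

Next we build a measure on paths. It is a finite form of the stationary harmonic ray of Lyons, Pemantle and Peres [17]. Take a chain with sites $0,\dots,n$ and bonds $J_1,\dots,J_n$, each distributed according to $q$. Attach copies $x_0,x_n$ of $h^0$ to its ends, and copies $(x_i,\tilde x_i)$ of $(h^0,h(\lambda))$ to its interior sites. Call the product measure $\mathbb M$. Let $H$ be the Laplacian of the chain plus ${\rm diag}(x_i)$, and put
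$$W=x_0x_n(H^{-1})_{0n}.$$

Eliminating site $0$ replaces $x_1$ by $x_1+\sigma(J_1,x_0)$ in $H$, and the factor $x_0$ by $\sigma(J_1,x_0)$. By (16), this maps $W\,d\mathbb M$ to the corresponding measure for the shorter chain. The same holds at the other end.

Let $\sigma_i^\mp$ be the terms added to $x_i$ when all sites to its left, respectively right, are eliminated. Then $(H^{-1})_{ii}=1/S_i$, where $S_i=x_i+\sigma_i^-+\sigma_i^+$. At every interior site the marginal of $W\,d\mathbb M$ is
$$\frac{\sigma^-\sigma^+}{S}\,\nu(d\sigma^-)\,\nu(d\sigma^+)\,\mathbb P(dx,d\tilde x). \tag{19}$$
This remains true when each $\sigma^\pm$ is resolved into its bond and field. By (15), the total mass $\zeta$ lies in $[c^C,C]$. Let $Q=W\mathbb M/\zeta$.

Call site $i$ regular if $J_i,J_{i+1}\in[1/2,1]$, $\sigma_i^\pm\ge\delta$ and $x_i\le C_0$. By (15) and (19), this has $Q$-probability $\gamma\ge c^C$. Put $\Delta_i=\tilde x_i-x_i$, and let $\Omega$ be the event that

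1. at least $\gamma(n-1)/2$ sites are regular;
2. $c^{C_1}\le x_0,x_n\le c^{-C_1}$;
3. $\sum_i|\Delta_i|/S_i\le c^5$, and all $\tilde x_i>-\delta$.

Condition 1 has probability at least $\gamma/2$, since the fraction of regular sites has mean $\gamma$. The marginal of an end value has density $\zeta^{-1}\int\frac{x\sigma}{x+\sigma}d\nu\le c^{-C}\min(\sqrt x,1)$ relative to the law of $h^0$. So condition 2 fails with probability at most $\gamma/8$ if the constant $C_1$ is large.

For condition 3, note that
$$\frac{\sigma^-\sigma^+}S\le\sqrt{\sigma^-\sigma^+},\qquad\frac{\sigma^-\sigma^+}{S^{7/4}}\le C\,\frac{(\sigma^-\sigma^+)^{1/8}+(\sigma^-\sigma^+)^{1/2}}{(1+x)^{3/4}}.$$
By (15), (17) and (19), both $|\Delta_i|/S_i$ and $|\Delta_i|/(1+x_i)$ have $3/4$-moment at most $c^{-C}\lambda^{2/3}$ under $Q$. Also $\tilde x_i\le-\delta$ forces $|\Delta_i|\ge\delta(1+x_i)$. So condition 3 fails with probability at most $c^{-C}n\lambda^{2/3}\le\gamma/8$. Altogether $Q(\Omega)\ge\gamma/4$.

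Now we insert the resonance. On $\Omega$, at least $\gamma n/10$ regular sites $j$ have at least $\gamma n/10$ regular sites on each side. Fix one. Let $\tilde H$ be $H$ with $\tilde x_i$ in place of $x_i$ at the interior sites other than $j$. Let $M(y)=V(x_n)U(1/J_n)\cdots U(1/J_1)V(x_0)$ be the transfer matrix of this chain, with the value $y$ at site $j$. Triangular factorization of the two halves gives
$$M(y)=U(\xi_+)\begin{pmatrix}P_-/P_+&0\\P_-P_+(y-y_*)&P_+/P_-\end{pmatrix}U(\xi_-). \tag{20}$$
Here $y_*=x_j-1/(\tilde H^{-1})_{jj}$. If $\tilde H_-$ is the principal submatrix on the sites before $j$, then $P_-=\det\tilde H_-/(J_1\cdots J_j)$ and $\xi_-=(\tilde H_-^{-1})_{00}$. The quantities $P_+,\xi_+$ are defined symmetrically.

By condition 3, $H^{-1/2}(\tilde H-H)H^{-1/2}$ has trace norm at most $c^5$, and the same holds for principal submatrices. Consequently $0<\xi_-\le2/x_0$, $0<\xi_+\le2/x_n$ and $[y_*-\frac12,y_*]\subset[-3,-\delta]$. Moreover $P_\pm$ lie within a factor $2$ of their values $P_\pm^0$ for $H$.

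Each $P^0_\pm$ is a product of factors $1+x/J\ge1$, where $x$ is the field behind the bond $J$. Each regular site contributes a factor at least $1+\delta$, so $\log P_\pm\ge c^Cn$. Also $W=x_0x_n/(P_-^0P_+^0S_j)\le c^{-C}/(P_-P_+)$. Therefore (20) gives
$$\int_{-3}^{-\delta}\frac{dy}{\|M(y)\|}\ge\frac{c^C}{P_-P_+}\int_0^{1/2}\frac{du}{u+P_-^{-2}+P_+^{-2}}\ge c^CnW. \tag{21}$$

In the integral defining $Z_n$, keep for each $0<j<n$ the set where $h_j\le-\delta$, all other interior $h_i$ exceed $-\delta$, and $|h_n|\le C_0+1$. These sets are disjoint. On the $j$-th set write $h_j=y$ and $h_i=\tilde x_i$ at the other interior sites, and adjoin the remaining variables of $\mathbb M$, which have total mass one. Then $g=V(h_n-x_n)M(y)V(-x_0)$, so $\|g\|\le c^{-C}\|M(y)\|$ on $\Omega$. Using (18) and (21), and summing over $j$, we obtain
$$Z_n\ge c^C\lambda n^2\,\zeta Q(\Omega)\ge c^{C'}\lambda^{-1/5}>1.\qquad∎$$

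This completes the proof of Theorem 1, and we come to the eigenvectors of the finite matrix. If $\mu_i$ is the spectral measure of $A$ at particle $i$, then $\sum_{T(\lambda_\alpha)\in I}\psi_\alpha(i)^4$ is at most the $\mu_i\otimes\mu_i$-measure of the closed set $\{(\lambda,\lambda):T(\lambda)\in I\}$. By weak convergence and (8),
$$\limsup_NY_N(I)\le D_{\rm pp}(T^{-1}I)/D(T^{-1}I).$$
For $I\subset(1,\infty)$ this tends to zero by Theorem 1.

Let then $I\subset(0,1)$, and allow constants to depend on $I$. Localization on the tree does not by itself exclude hybridization of distant modes at finite $N$, so we identify the eigenvectors directly.

Write $A=A'+J_{12}\mathbf d\mathbf d^T$. A number $\lambda$ outside the spectrum of $A'$ is an eigenvalue of $A$ exactly when $J_{12}$ equals $J^*=-1/\langle\mathbf d,(A'-\lambda)^{-1}\mathbf d\rangle$. It is then simple, its unit eigenvector $\psi^*$ is proportional to $(A'-\lambda)^{-1}\mathbf d$, and $d\lambda/dJ_{12}=\langle\mathbf d,\psi^*\rangle^2$. Insert $1=\lambda_\alpha^{-1}\sum_{k<l}J_{kl}(\psi_\alpha(k)-\psi_\alpha(l))^2$ and change variables. For $\Phi\ge0$ this gives
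$$\frac1N\mathbb E\sum_{T(\lambda_\alpha)\in I}\Phi(\psi_\alpha)\ge\frac{N-1}{2N}\int_I\mathbb E\Big[\frac{k(J^*)}{k(\lambda)}\Phi(\psi^*)\Big]dt, \tag{22}$$
where $k(J^*)$ is read as $0$ outside the support of $J_{12}$.

Cover $T^{-1}I$ by octaves $[\ell,2\ell]$, and use (11) and (12) with $J_0=\ell$. Outside a fraction $O(c^{1/4})$ of each octave we have $X\le c^{-1/4}\ell^{-1/2}$. For such $\lambda$ let $u=G(z)\delta_o$, with $z=\lambda+iN^{-9}$. Write $O_P$ and $o_P$ for orders in probability. Then (12) gives
$$\ell\,\|u1_{\mathcal C}\|_1=O_P(c^{-1/2}),\qquad\ell\,\|u1_{\mathcal C^c}\|_1=O_P(c).$$
It also shows that $\Xi=\sum_y|u_y|\,\omega(y)^{-1/2}$ is tight as $N\to\infty$.

The bonds leaving $\mathcal C$ have total stiffness $O_P(c\ell)$. So the Laplacian of the isolated cluster satisfies $(L_{\mathcal C}-z)u|_{\mathcal C}=\delta_o+O_P(c^{1/2})$. The size of $\mathcal C$ is tight, and its bonds divided by $\ell$ diverge in probability. Hence so do its nonzero eigenvalues divided by $\ell$, and
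$$-\lambda u=1_{\mathcal C}/|\mathcal C|+o_P(1)\quad\text{in norm}. \tag{23}$$

To transfer (23) to $A'$, let $\mathcal B=\{y:\omega(y)\ge N^{-20}\}$. This set is explored by following from each vertex $x$ the bonds above $J_x=\ell N^{-20}/\omega(x)$. Since
$$\int\min(1,J/\ell)^{1/400}q(J)\,dJ=T(\ell)+O(c)$$
is bounded away from $1$, we have $\mathbb E|\mathcal B|\le CN^{1/20}$. So $|\mathcal B|\le N^{1/10}$ with probability tending to one.

The bonds above $\ell N^{-20}$ form an Erdős–Rényi graph of mean degree at most $CN^{20c}\le N^{1/10}$. The usual binomial–Poisson coupling therefore identifies the explorations from particles $1$ and $2$ with two independent copies of $\mathcal B$. With probability tending to one they are disjoint and span no further bond above $\ell N^{-20}$.

The remaining bonds at $x\in\mathcal B$ then sum to at most $NJ_x$ in the finite network. On the tree their conditional mean is at most $N^{1/10}J_x$, so the same bound holds for all $x\in\mathcal B$ with probability tending to one. It follows that
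$$\|(A'-\lambda)(u1_{\mathcal B})-\delta_1\|\le N^{-9}\|u\|+3N\sum_{x\in\mathcal B}J_x|u_x|+\ell\sum_{y\notin\mathcal B}|u_y|\le C(1+\ell)N^{-9}\,\Xi.$$

Except for a set of $\lambda$ of measure at most $2/N$, we have $\|(A'-\lambda)^{-1}\|\le N^2$. Combining this with (23) for both particles,
$$-\lambda(A'-\lambda)^{-1}\mathbf d=\frac{1_{\mathcal C_1}}{|\mathcal C_1|}-\frac{1_{\mathcal C_2}}{|\mathcal C_2|}+o(1),$$
in measure with respect to $dt\otimes\mathbb P$. The two cluster sizes converge in law to $a,a'$. Thus $\psi^*$ approaches $\pm\chi_{a,a'}$ and $J^*/\lambda$ approaches $aa'/(a+a')$, so $k(J^*)/k(\lambda)\to1$.

Fatou's lemma in (22) gives the lower bound in (3) for $\Phi\ge0$. The total mass tends to $|I|/2$ by (10), so applying this bound to $\|\Phi\|_\infty\pm\Phi$ proves (3).

Finally, the IPR of $\chi_{a,a'}$ is
$$\frac{a^{-3}+a'^{-3}}{(a^{-1}+a'^{-1})^2}=\frac1a+\frac1{a'}-\frac3{a+a'}.$$
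For $t<1$ we have $v=1$ in (9), and the mean is
$$2\Big(1-\frac t2\Big)-3\Big(\frac12-\frac t3\Big)=\frac12.$$
This proves Theorem 2. The value $1/2$ is therefore not a signature of pairs. These make up only a fraction $e^{-2t}$ of the modes, and the mean size $2/(1-t)$ of a mode diverges at the threshold.

The order of the limits matters. If $m\to\infty$ first, as in [3], the modes come from the merging of two clusters on both sides of the threshold. Formula (9) then gives the mean IPR $(2-\frac32v-tv+tv^2)/(2-v)$, which tends to $1$ at low frequency. This resembles the left tail seen in [2], and suggests that the tail is a finite-size effect.

In this letter we have determined the spectral type and the IPR of the model of [2] in the hard-sphere limit. Our statements concern spectral weight, and do not exclude a small admixture of the other spectral types on either side of the threshold. They do not resolve the window $c^K<\lambda<1$, and do not cover $m=12$ or the limit $t\to\infty$ at fixed $m$. They also depend on the independence of the bonds, and make no claim about the liquid on the line itself.
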